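# Note on recursive conditional quantiles for functional ergodic data: the exponential price of memory

Claude

*Autonomous unpublished manuscript*

*Note sur les quantiles conditionnels récursifs pour données fonctionnelles ergodiques : le prix exponentiel de la mémoire*

**Abstract.** We estimate a conditional quantile at a fixed point of a semi-metric space, in one pass and with $S_n$ bits of memory. The response depends on the past only through the current covariate. Its conditional law satisfies a Hölder condition of unknown exponent and grows at least linearly at the quantile. The covariates are arbitrary. Put $\lambda_n=1+\log^2n/S_n$. For regular budgets $S_n\ge48\log_2n$, we construct an estimator whose error is, almost completely, within a factor $e^{C\lambda_n}$ of the best bias–variance bound allowed by the observed covariates. With $\log^2n$ bits this factor is constant, which strengthens a theorem of Benziadi, Laksaci and Tebboune. In an infinite-dimensional Hilbert space, and for $S_n\le c\log^2n/\log\log n$, no deterministic one-pass estimator achieves the factor $e^{c\lambda_n}$ uniformly over stationary ergodic processes. For independent data, a factor $C\sqrt{\lambda_n}$ suffices.

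**Résumé.** Nous estimons un quantile conditionnel höldérien en une passe, avec $S_n$ bits de mémoire. Lorsque la réponse ne dépend du passé qu'à travers la covariable, nous majorons le coût de cette contrainte par $e^{C\lambda_n}$. En dimension infinie, et pour $S_n\le c\log^2n/\log\log n$, cet ordre exponentiel est inévitable pour les estimateurs déterministes sur la classe des processus ergodiques.

## Version française abrégée

Soit $\rho_n(\beta)$ le meilleur compromis biais–variance permis par les covariables observées, défini en (2). Sous les hypothèses (A1)–(A3), qui n'imposent rien à la dépendance des covariables, le Théorème 1 fournit un estimateur d'erreur au plus $e^{C\lambda_n}\rho_n(\beta)$ avec probabilité au moins $1-n^{-2}$. Le Théorème 2 traite le cas d'un espace de Hilbert de dimension infinie, avec $\log_2n\le S_n\le c\log^2n/\log\log n$. Pour tout estimateur récursif déterministe et tout $n$ assez grand, il existe alors un processus stationnaire ergodique sous lequel l'erreur dépasse $e^{c\lambda_n}\rho_n(\beta)$ avec probabilité au moins $1/(16n\log n)$.

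## 1. Introduction

Let $(X_i,Y_i)_{i\ge1}$ take values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Fix $x\in\mathcal F$ and $\alpha\in(0,1)$. We write $F^{x'}$ for the conditional distribution function of the response at $x'$, and we want to estimate
$$t=t_\alpha(x)=\inf\{y:F^x(y)\ge\alpha\}.$$

Benziadi, Laksaci and Tebboune [4] invert a recursive kernel estimator of $F^x$ with bandwidths $a_i$. Under their hypotheses (H1)–(H4), they state the almost complete[^1] rate
$$\frac1{\varphi_n}\sum_{i\le n}a_i^\beta\phi_i(x,a_i)+\frac{\sqrt{\varphi_n\log n}}{\Phi_n},\qquad \varphi_n=\sum_{i\le n}\phi_i(x,a_i),\quad\Phi_n=\sum_{i\le n}\phi(x,a_i).\tag{1}$$
Here $\beta$ is the Hölder exponent of $x'\mapsto F^{x'}$, $\phi(x,r)$ is the probability of the open ball $B(x,r)$, and $\phi_i(x,r)$ is a deterministic bound for that probability given the past. Three features limit this result. Hypothesis (H1) restricts the dependence severely (see Section 4). Good bandwidths depend on the unknown $\beta$ and $\phi$. Finally, the estimator stores every response whose covariate falls in its ball, so its memory typically grows like a power of $n$.

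The ergodic setting goes back to Laïb and Louani [13]. Related quantile estimators are studied in [3,7,18], and a Robbins–Monro scheme for independent data in [12]. The closest upper bound is that of Delattre and Gaïffas [8]. They apply Lepski's method [14] to a conditional mean on $\mathbb R^k$ with martingale noise, and obtain a random rate without ergodicity. We borrow their type of benchmark. Memory constraints are treated in [15,17] for regression and mean estimation. The closest lower bounds concern testing one or several coins from independent flips [5,6].

We first remove the three limitations together: an estimator with no bandwidth to choose and $O(\log^2n)$ bits attains the benchmark for arbitrary covariates. We then determine what smaller memories cost, up to constants in the exponent, when $S_n\le c\log^2n/\log\log n$. In particular, a deterministic estimator that keeps a bounded number of $O(\log n)$-bit registers loses a power of $n$ on ergodic Hilbert-valued data, whereas a loss of $\sqrt{\log n}$ is achievable on independent data. We know of no earlier lower bound of this kind, and it is the main contribution of the Note.

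Section 2 describes the framework and the estimator. Section 3 contains the results, and Section 4 compares them with [4]. The lemmas are proved in the Appendix.

[^1]: $z_n=O_{\rm a.co.}(u_n)$ means that $\sum_n\mathbb P(|z_n|>Cu_n)<\infty$ for some $C$.

## 2. The recursive framework for functional data

Let $\mathfrak F_i=\sigma((X_j,Y_j),\,j\le i)$ and $\mathfrak G_i=\sigma(\mathfrak F_i,X_{i+1})$. A *recursive estimator with budget* $(S_n)$ is given by a constant $M_0$ and deterministic measurable maps $U_n,\tau_n$, through
$$M_n=U_n(M_{n-1},X_n,Y_n)\in\{1,\dots,2^{S_n}\},\qquad \widetilde t_n=\tau_n(M_n).$$
The maps may depend on $n$ and need not be computable. Put $\lambda_n=1+\log^2n/S_n$ and
$$N_n(h)=\#\{\sqrt n<i\le n:\ d(x,X_i)<h\},\qquad \rho_n(\beta)=\inf_{h>0}\Big\{h^\beta+\sqrt{\log n/N_n(h)}\Big\}.\tag{2}$$
Thus $\rho_n(\beta)$ is the bias–variance bound of a bandwidth chosen with hindsight and with knowledge of $\beta$.

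To work on a bounded interval, set
$$\Gamma(y)=\frac12+\frac y{2(1+|y|)},\qquad Z_i=\Gamma(Y_i),\qquad\theta=\Gamma(t).$$
Our estimator combines bisection driven by sequential sign tests, as in [9], with a variant of the rule of intersecting confidence intervals [10,14].

**Trackers.** Let $T=2^z$ with an integer $z\ge8$. A tracker of radius $h$ reads only the observations with $d(x,X_i)<h$. It holds an interval $[l,u]$ with endpoints in $T^{-1}\mathbb Z$, initially $[0,1]$, and works in stages. In a stage of width $w=u-l$, let
$$y_1=l+\lfloor Tw/3\rfloor/T,\qquad y_2=u-\lfloor Tw/3\rfloor/T.$$
Let $k$ count the observations read during the stage, and let $A_1,A_2$ count those with $Z_i\le y_1$ and $Z_i\le y_2$ respectively.

- If $A_1<k\alpha-2\sqrt{zk}$, the stage ends and $l$ becomes $y_1$.
- Otherwise, if $A_2>k\alpha+2\sqrt{zk}$, the stage ends and $u$ becomes $y_2$.

The tracker halts once $w<6/T$. It stores five integers of $[0,T]$, hence at most $6z$ bits.

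**Aggregation.** For $1\le p\le z$, take trackers with the radii
$$h_m=\exp\{-mz/(p-m)\},\qquad m=0,\dots,p-1.\tag{3}$$
Project the point $1/2$ successively onto their intervals, from the largest radius to the smallest, and call the result $\widehat\theta$. The *aggregate* is $\Gamma^{-1}(\widehat\theta)$, or $0$ if $\widehat\theta\in\{0,1\}$.

**The estimator.** Let $T_k=2^{2^k}$. For $k\ge2$, run number $k$ uses
$$T=T_{k+1},\qquad p=\min\{z,\lfloor S_{T_{k-1}}/(12z)\rfloor\},$$
and processes the observations with $T_{k-1}<i\le T_{k+1}$. For $T_k<n\le T_{k+1}$, we define $\widehat t_n$ as the current aggregate of this run. We set $\widehat t_n=0$ for $n\le16$.

## 3. Hypotheses and results

The letters $C,c$ denote positive constants that may change from line to line.

**(A1)** $\mathbb P(Y_i\le y\mid\mathfrak G_{i-1})=F^{X_i}(y)$ for all $i$ and $y$.

**(A2)** There are $\beta,L,\mu>0$ and $\delta\in(0,1]$ such that, for $d(x,x')<\delta$ and $0<v\le\delta$,
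$$F^{x'}(t+v)\ge\alpha+\mu v-Ld(x,x')^\beta,\qquad F^{x'}(t-v)\le\alpha-\mu v+Ld(x,x')^\beta.$$

**(A3)** $(S_n)$ is a nondecreasing sequence of integers with $S_n\ge48\log_2n$ and $S_{n^2}=O(S_n)$.

Hypothesis (A1) is also made in [4], and (A2) follows from hypothesis (H2) there. Under (A3) we have $p\ge1$. At most two runs are in progress at any time, and each uses at most half of the budget. So $\widehat t_n$ is a recursive estimator with budget $(S_n)$.

**Theorem 1.** *Under (A1)–(A3), for every $n>16$,*
$$\mathbb P\Big(1\wedge|\widehat t_n-t|>e^{C\lambda_n}\rho_n(\beta)\Big)\le n^{-2}.$$
*The constant $C$ depends only on $L,\mu,\delta$, the budget, and upper bounds for $|t|$, $\beta$ and $1/\beta$. In particular, the factor $e^{C\lambda_n}$ is bounded when $S_n\ge c\log^2n$.*

For the converse, let $\mathcal P_\beta$ be the class of processes satisfying (A1) with
$$F^{x'}(y)=\Gamma(y)+b(x')\Gamma(y)(1-\Gamma(y)),\qquad |b|\le\tfrac12,\quad|b(x')-b(x'')|\le4d(x',x'')^\beta.\tag{4}$$
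These laws have continuous densities. They satisfy (A2), and (H2) of [4], with constants depending only on $\alpha$.

**Theorem 2.** *Let $\mathcal F$ be an infinite-dimensional Hilbert space and $0<\beta_-<\beta_+\le1$. There are $c>0$ and $n_0$, depending only on $\alpha,\beta_-,\beta_+$, with the following property. Let $n\ge n_0$, and consider any recursive estimator whose budget is nondecreasing and satisfies*
$$\log_2n\le S_n\le c\log^2n/\log\log n.$$
*Then there exist $\beta\in[\beta_-,\beta_+]$ and a strictly stationary ergodic process in $\mathcal P_\beta$, with $\phi(x,r)>0$ for all $r>0$, such that*
$$\mathbb P\Big(1\wedge|\widetilde t_n-t|>e^{c\lambda_n}\rho_n(\beta)\Big)\ge\frac1{16\,n\log n}.$$
*If the process is only required to belong to $\mathcal P_\beta$, the right-hand side can be replaced by $1/(8\log n)$.*

The series $\sum1/(n\log n)$ diverges. In this range of budgets, the best factor that holds almost completely and uniformly over the ergodic class therefore lies between $e^{c\lambda_n}$ and $e^{C\lambda_n}$.

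Theorem 1 rests on the following proposition.

**Proposition 1.** *Assume (A1) and (A2). Let the tracker of radius $h_m$ operate on a deterministic interval of indices $I_m\subset[1,T]$, and let $N^{(m)}$ be the number of $i\in I_m$ with $d(x,X_i)<h_m$. With probability at least $1-T^{-2}$, the aggregate $\widehat t$ satisfies*
$$1\wedge|\widehat t-t|\le C\min_m\Big\{h_m^\beta+\sqrt{z/N^{(m)}}\Big\}.$$

We need two lemmas.

**Lemma 1.** *In the setting of Proposition 1, with probability at least $1-T^{-2}$, the final intervals $[l_m,u_m]$ satisfy, for all $m$,*
$$l_m\le\theta+Ch_m^\beta,\qquad u_m\ge\theta-Ch_m^\beta,\qquad u_m-l_m\le C\Big(h_m^\beta+\sqrt{z/N^{(m)}}\Big).$$

**Lemma 2.** *For every $h\in[T^{-1/\beta},1]$, one of the radii (3) satisfies $h\le h_m\le h\exp\{2(1+1/\beta)^2z/p\}$.*

**Proof of Proposition 1.** Fix $m$ and work on the event of Lemma 1. Let $e=Ch_m^\beta+u_m-l_m$ and $I=[\theta-e,\theta+e]$. Then $[l_m,u_m]\subset I$, so the point lies in $I$ after projection number $m$. Each later interval belongs to a smaller radius and therefore meets $I$. Projection onto it maps $I$ into itself. Hence $|\widehat\theta-\theta|\le e$. Since $\Gamma^{-1}$ is Lipschitz near $\theta$, we have $1\wedge|\widehat t-t|\le C|\widehat\theta-\theta|$. ∎

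**Proof of Theorem 1.** Let $T_k<n\le T_{k+1}=T$. Then $T_{k-1}<\sqrt n$ and $z\le2\log_2n$. Since $n\le T_{k-1}^4$, (A3) gives $z/p\le C\lambda_n$. Radii $h>1$ in (2) give a trivial bound. For $h\le1$, apply Lemma 2 to $h\vee T^{-1/\beta}$. The resulting $m$ satisfies
$$N^{(m)}\ge N_n(h),\qquad h_m^\beta\le e^{C\lambda_n}(h^\beta+1/n).$$
As $1/n\le\sqrt{\log n/N_n(h)}$, Proposition 1 gives the result. ∎

To prove Theorem 2, we let the covariates react to the state of the estimator, as in white-box streaming [1]. We also choose small biases against the estimator, as for the sources of [16]. At each step, either some distance from $x$ can be sampled while revealing little, or the state responds to all distances separately. Lemma 3 expresses this alternative. Lemma 4 will show that a small memory cannot sustain the second case. It is a discrete form of the Aleksandrov–Krylov estimate [11], built on the power diagrams of [2].

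**Lemma 3.** *Let $R\ge5^4$ and let $G$ be a real $J\times J$ matrix. There are weights $\pi_j\in\{R^{-1/4},1\}$, one of them equal to $1$, and numbers $\xi_{kj}\in[-1,1]$ with $\xi_{kj}=1$ for $j\ge k$, such that for every $k$*
$$\Big|\sum_j\pi_jR^{k-j}\xi_{kj}G_{kj}\Big|\le3R^{-1/8}\sigma_k+2|\det G|^{1/J},\qquad\sigma_k^2=\sum_j\pi_jG_{kj}^2.$$

**Lemma 4.** *Let $\mathcal A\subset\mathbb R^J$ have $W$ points. There is a convex function $\Psi$, which is $1$-Lipschitz for the $\ell^1$ norm, such that for all $a\in\mathcal A$ and $u_1,\dots,u_J\in\mathbb R^J$*
$$\max_j\{\Psi(a+u_j)+\Psi(a-u_j)-2\Psi(a)\}\ge\big(|\det(u_1,\dots,u_J)|/W\big)^{1/J}.$$

**Proof of Theorem 2.** Translate so that $x=0$, and write $S=S_n$. Throughout, $n$ is large.

*Step 1: parameters.* For a constant $\kappa\in(0,1/20]$, put
$$J=\Big\lceil\frac S{\kappa\log_2n}\Big\rceil,\qquad R=n^{\kappa/J},\qquad T=\lceil R^{1/8}\sqrt n\rceil,$$
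$$\varepsilon_k=n^{-1/4}R^k,\qquad r_k=n^{-1/(4\beta_+)}R^{-k}\qquad(0\le k\le J).$$
For $1\le k\le J$, define $\beta_k$ by $r_{k-1}^{\beta_k}=\varepsilon_k$. We fix $\kappa$ so small that every $\beta_k$ lies in $[\beta_-,\beta_+]$. We have $\log R\ge\kappa^2\log^2n/(2S)$. Taking $c\le\kappa^2/128$ in the statement, we get
$$R\ge\log^{64}n,\qquad\log R\ge\kappa^2\lambda_n/4,\qquad 1/\kappa\le J\le\log n,\qquad T\le n/2.\tag{5}$$

*Step 2: the processes.* Choose mutually orthogonal vectors $x_\circ$ and $x_{i,m,j}$, for $n-T<i\le n$, $m\le2^S$ and $1\le j\le J$, with $\|x_\circ\|=1$ and $\|x_{i,m,j}\|=r_j$. The process carries a hidden label $\ell_i\in\{0,\dots,J\}$, with $\ell_0=0$.

Call step $i$ *active* if $i>n-T$ and $\ell_{i-1}=0$. At an active step with $M_{i-1}=m$, level $j$ is selected with probability $\pi_jR^{-2j}$, for weights $\pi=\pi(i,m)$ chosen in Step 3. In that case $X_i=x_{i,m,j}$, and an independent draw changes the label to $j$ with probability $q_j=R^{2j}/T\le1$. If no level is selected, or if the step is not active, then $X_i=x_\circ$ and the label is unchanged.

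Given the past and $X_i$, the response follows (4). Equivalently, $Z_i$ has density $y\mapsto1+b(X_i)(1-2y)$ on $(0,1)$. Under $P_0$ we take $b=0$. Under $P_k$, for $1\le k\le J$, we take $b=b_k$, where
$$b_k=\varepsilon_k\ \text{ on }\{\|x'\|\le r_k\},\qquad b_k(x_\circ)=0,\qquad b_k(x_{i,m,j})=\varepsilon_k\,\xi_{kj}(i,m)\ \text{ for }j<k.$$
The numbers $\xi_{kj}(i,m)\in[-1,1]$ are also chosen in Step 3.

Two of these points with different values of $b_k$ are at distance at least $r_{k-1}/2$, and their values differ by at most $2r_{k-1}^{\beta_k}$. So $b_k$ satisfies the Hölder bound in (4) with exponent $\beta_k$. McShane's extension, truncated to $[-\varepsilon_k,\varepsilon_k]$, defines it on $\mathcal F$. Thus $P_0$ and $P_k$ both belong to $\mathcal P_{\beta_k}$.

Let $t_k$ be the quantile at $x$ under $P_k$, and let $\theta_k=\Gamma(t_k)$. For $k\ge1$ we have $\alpha-\theta_k=\varepsilon_k\theta_k(1-\theta_k)$, so $2\alpha/3\le\theta_k\le\alpha$. Since $\Gamma$ is $\frac12$-Lipschitz,
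$$t_0-t_k\ge c_\alpha\varepsilon_k,\qquad c_\alpha=\alpha(1-\alpha).$$

*Step 3: backward induction.* The pair $s_i=(M_i,\ell_i)$ is a Markov chain under each $P_k$. For $1\le k\le J$, define
$$E_k=\{\ell_n=k,\ |\widetilde t_n-t_0|\le c_\alpha\varepsilon_k/2\},\qquad V_i^k(s)=P_k(E_k\mid s_i=s),$$
and let $V_i=(V_i^k)_k\in[0,1]^J$. Here $V_i^k(s)$ is defined for every $s$ by starting the chain at $s$. It involves only the choices made for steps after $i$. We can therefore make these choices for $i=n,n-1,\dots$ in turn.

Suppose $V_i$ is known and step $i$ is active from $s=(m,0)$. Let $v_j^\pm$ be the mean of $V_i(s_i)$ when level $j$ is selected and $Z_i$ has density $1\pm(1-2y)$. Put
$$g_j=(v_j^+-v_j^-)/2\in\mathbb R^J,\qquad G_{kj}=R^{-j}g_j^k.$$
These quantities do not depend on $\pi(i,m)$ or $\xi(i,m)$, which we now choose by applying Lemma 3 to $G$.

Under the density $1+b(1-2y)$, the mean of $V_i(s_i)$ at level $j$ is $(v_j^++v_j^-)/2+bg_j$. Writing $\bar v=\mathbb E_0[V_i(s_i)\mid s_{i-1}=s]$, we obtain $V_{i-1}(s)=\bar v+\Delta$, where
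$$\Delta^k=n^{-1/4}\sum_j\pi_jR^{k-j}\xi_{kj}G_{kj},\qquad|\Delta^k|\le n^{-1/4}\big(3R^{-1/8}\sigma_k+2|\det G|^{1/J}\big).\tag{6}$$
At a step that is not active, $\Delta=0$, and we set $G=0$ and $\sigma_k=0$.

*Step 4: the total drift is small.* With sums running over the steps of the chain, let
$$A=\mathbb E_0\sum_i\|\Delta\|_1,\qquad D=\mathbb E_0\sum_i|\det G|^{1/J}.$$
Under $P_0$, an active step can be generated as follows. Draw independent fair signs $\eta_1,\dots,\eta_J$, and give $Z_i$ the density $1+\eta_j(1-2y)$ if level $j$ is selected. This representation has two consequences.

First, the conditional variance of $V_i^k(s_i)$ is at least $\sum_j\pi_jR^{-2j}(g_j^k)^2=\sigma_k^2$. Hence
$$\mathbb E_0[V_i^k(s_i)^2\mid s_{i-1}=s]\ge V_{i-1}^k(s)^2-2|\Delta^k|+\sigma_k^2.$$
Summing over $i$ gives $\mathbb E_0\sum_i\sigma_k^2\le1+2A$. There are at most $T$ active steps, so
$$\mathbb E_0\sum_i\sigma_k\le\sqrt T\,(1+A).\tag{7}$$

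Second, for each $j$,
$$\mathbb E_0[V_i(s_i)\mid s_{i-1}=s,\ \eta_j]=\bar v+\eta_ju_j,\qquad u_j=\pi_jR^{-2j}g_j.$$
The vector $u_j$ is column $j$ of $G$ multiplied by $\pi_jR^{-j}\ge n^{-2\kappa}$. Apply Lemma 4 to the set of all the points $\bar v$, as $(i,m)$ varies. This set has $W\le n2^S$ elements, so $W^{1/J}\le n^{2\kappa}$. This is the only use of the memory bound. Jensen's inequality, applied with the best $j$, yields
$$\mathbb E_0[\Psi(V_i(s_i))\mid s_{i-1}=s]\ge\Psi(V_{i-1}(s))-\|\Delta\|_1+\tfrac12n^{-4\kappa}|\det G|^{1/J}.$$
By convexity, this also holds at steps that are not active. The oscillation of $\Psi$ on $[0,1]^J$ is at most $J$, so summation gives
$$D\le2n^{1/5}(J+A).\tag{8}$$

Combining (6), (7) and (8),
$$A\le\big(6JR^{-1/16}+4J^2n^{-1/20}\big)(1+A).$$
By (5), the first factor tends to $0$. Since $A$ is finite, $A\le1/10$.

*Step 5: a large error.* Telescoping $V_{i-1}=\bar v+\Delta$ under $P_0$ gives
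$$\sum_kP_k(E_k)\ge\sum_kP_0(E_k)-A.$$
Each active step changes the label with probability at least $1/T$, so $P_0(\ell_n\ne0)\ge1-1/e$. Therefore
$$\sum_{k=1}^J\Big[P_k(E_k)+P_0\big(\{\ell_n=k\}\setminus E_k\big)\Big]\ge\frac12.$$
Hence there are $k$ and $P\in\{P_0,P_k\}$ such that, with $t$ the quantile under $P$,
$$P\big(\ell_n=k,\ |\widetilde t_n-t|\ge c_\alpha\varepsilon_k/2\big)\ge1/(4J).$$

The probability that the label becomes $k$ during the first $\lfloor1/(8Jq_k)\rfloor$ selections of level $k$ is at most $1/(8J)$. So, with probability at least $1/(8J)$, the error is at least $c_\alpha\varepsilon_k/2$ and
$$N_n(2r_k)\ge1/(8Jq_k)\ge R^{1/8}\varepsilon_k^{-2}/(8J).$$
On this event, (5) gives
$$\rho_n(\beta_k)\le\varepsilon_k\big(2R^{-\beta_k}+3R^{-1/16}\log n\big)\le5\varepsilon_kR^{-\min(\beta_-,1/32)}.$$
Thus $1\wedge|\widetilde t_n-t|>e^{c\lambda_n}\rho_n(\beta_k)$, provided $c$ is small enough. As $J\le\log n$, this proves the last assertion of the theorem.

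*Step 6: stationarity.* Concatenate independent blocks of length $n$. With probability $1/2$, a block has law $P$. Otherwise it consists of independent pairs with the same conditional laws $F^{x'}$, and with covariates drawn from a law charging every ball around $x$. Shift the sequence by an independent uniform phase.

The resulting process is a tower of height $n$ over a Bernoulli shift, so it is stationary and ergodic. Condition (A1) holds given the phase and the types of the blocks, and hence holds unconditionally. With probability $1/(2n)$, the first $n$ observations form a block of the first type. Multiplying by $1/(8\log n)$ completes the proof. ∎

## 4. Discussions and conclusion

– *On the ergodicity assumption.* Let $S_n\ge c\log^2n$, and suppose only that $(X_i)$ is stationary and ergodic with $\phi(x,h)>0$ for all $h>0$. Then $N_n(h)/n\to\phi(x,h)$ almost surely, so $\rho_n(\beta)\to0$. Under (A1)–(A3), Theorem 1 gives $\widehat t_n\to t$ almost surely.

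A deterministic rate needs only a one-sided condition along one sequence of radii. Write $\phi^{(i)}(h)=\mathbb P(X_i\in B(x,h)\mid\mathfrak F_{i-1})$.

**Corollary 1.** *Assume (A1)–(A3) and $S_n\ge c\log^2n$. Let $\bar h_n\to0$ with $n\phi(x,\bar h_n)/\log n\to\infty$, and suppose that for some $c'>0$*
$$\sum_n\mathbb P\Big(\sum_{\sqrt n<i\le n}\phi^{(i)}(\bar h_n)<c'n\phi(x,\bar h_n)\Big)<\infty.\tag{9}$$
*Then $\widehat t_n-t=O_{\rm a.co.}\big(\bar h_n^\beta+\sqrt{\log n/(n\phi(x,\bar h_n))}\big)$.*

*Proof.* Let $N$ be the number of visits to $B(x,h)$ in a fixed interval of indices, and let $\Sigma$ be the sum of the $\phi^{(i)}(h)$ over that interval. Successive conditioning gives $\mathbb Ee^{-N+\Sigma/2}\le1$, so
$$\mathbb P(N\le a/4,\ \Sigma\ge a)\le e^{-a/4}.\tag{10}$$
Take $a=c'n\phi(x,\bar h_n)$ and apply Theorem 1. ∎

– *On the rate of [4].* Hypothesis (H1) there requires $\phi^{(i)}(r)\le\phi_i(x,r)$, with $\phi_i(x,r)\to0$ as $r\to0$. It also requires $\sum_{i\le n}\phi^{(i)}(r_i)/\sum_{i\le n}\phi(x,r_i)\to1$ for every positive sequence $(r_i)$. Fix $k$ and $r_k$, and choose the other radii so that $\sum_{i\ne k}\phi_i(x,r_i)\le\epsilon$. Then $|\phi^{(k)}(r_k)-\phi(x,r_k)|\le\epsilon$ almost surely. So (H1), as written, makes $d(x,X_k)$ independent of the past, and (9) holds for all radii.

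Given any bandwidths $a_i\to0$, put $\bar h_n^\beta=2\Phi_n^{-1}\sum_{i\le n}a_i^\beta\phi(x,a_i)$. Markov's inequality gives $n\phi(x,\bar h_n)\ge\Phi_n/2$. Hypothesis (H4), namely $\varphi_n\log n/\Phi_n^2\to0$, implies $\Phi_n/\log n\to\infty$. Under the hypotheses of [4], Corollary 1 therefore yields
$$\widehat t_n-t=O_{\rm a.co.}\Big(\frac1{\Phi_n}\sum_{i\le n}a_i^\beta\phi(x,a_i)+\sqrt{\frac{\log n}{\Phi_n}}\Big).$$
This is (1) with the smallest possible bounds $\phi_i=\phi$. A single estimator attains it for all such bandwidth sequences, with $O(\log^2n)$ bits.

**Remark 1.** For general $\phi_i$, the first denominator in (1) should be $\Phi_n$ rather than $\varphi_n$, and our rate is at most this corrected one. To see that a correction is needed, take independent covariates, uniform on the unit disc centred at $x$. Use the uniform kernel and the model (4) with $b(x')=d(x,x')/2$ on the disc. For even $i$, let $a_i=i^{-1/10}$ and $\phi_i=\phi$. For odd $i$, let $a_i=1/i$ and $\phi_i(x,r)=1\wedge ir$. Then (1) is of order $n^{-3/10}\sqrt{\log n}$, while the bias of the kernel estimator is of order $n^{-1/10}$.

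– *On recursivity in the independent case.* When visits to small balls cannot avoid prescribed periods, the trackers can take turns, and the exponential loss disappears.

**Corollary 2.** *For every budget satisfying (A3), there is a recursive estimator $\check t_n$ with the following property. Assume (A1), (A2) and $\phi^{(i)}(h)\ge c\phi(x,h)$ for all $i$ and $h$; the last condition holds for i.i.d. data. Then*
$$\check t_n-t=O_{\rm a.co.}\Big(\bar h_n^\beta+\sqrt{\lambda_n\log n/(n\phi(x,\bar h_n))}\Big)$$
*for every sequence $\bar h_n$ that makes this rate tend to zero.*

*Proof.* For each $T=2^z$ with $z\ge8$, use the radii (3) with $p=z$. Split them, in decreasing order, into groups of at most $\lfloor S_{T/2}/(12z)\rfloor$ radii, using as few groups as possible. Run the groups on successive slots of equal, maximal length in $(T/2,T]$. At the end of each slot, perform its projections and erase its trackers. Report the aggregate for $T<n\le2T$.

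Besides the current group, only two grid points are stored, so the budget is respected. There are $O(\lambda_n)$ slots, each of length at least $cn/\lambda_n$. Lemma 2, inequality (10) and Proposition 1 give the claim. ∎

– *On the scope of the lower bound.* For $S_n\asymp\log n$, Corollary 2 loses at most $\sqrt{\log n}$, whereas Theorem 2 forces a loss of $n^c$. The difference comes from covariates that react to past responses, which ergodicity and (A1) allow. Theorem 2 is a minimax statement: the process depends on the estimator and on $n$. It does not cover estimators that use private randomness. We have not matched the constants in the exponents, nor determined the exact loss for budgets between $\log^2n/\log\log n$ and $\log^2n$.

## Appendix

**Proof of Lemma 1.** Let $H_i(y)=\mathbb P(Z_i\le y\mid\mathfrak G_{i-1})$ and $\mu'=\mu\delta$. For $y\in[0,1]$ with $y\ne\theta$, we claim that
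$$\operatorname{sign}(y-\theta)\,(H_i(y)-\alpha)\ge\mu'|y-\theta|-L'd(x,X_i)^\beta,\tag{11}$$
where $L'=\max\{L,(1+\mu')\delta^{-\beta}\}$. This is trivial if $d(x,X_i)\ge\delta$. Otherwise take $v=\delta|y-\theta|$. Since $\Gamma$ is increasing and $1$-Lipschitz, $H_i(y)\ge F^{X_i}(t+v)$ if $y>\theta$, and $H_i(y)\le F^{X_i}(t-v)$ if $y<\theta$. Now apply (A2).

Fix a radius $h_m$, a grid point $y$, a starting time and an integer $k\le T$. Consider the sum of $\mathbb 1_{\{Z_i\le y\}}-H_i(y)$ over the next $k$ observations that fall in $B(x,h_m)$. Membership of $X_i$ in the ball is $\mathfrak G_{i-1}$-measurable. By Hoeffding's lemma and the maximal inequality for supermartingales, the probability that these $k$ observations occur and that their sum exceeds $2\sqrt{zk}$ in absolute value is at most $2e^{-8z}$. There are at most $2T^4$ choices. So, outside an event of probability at most $T^{-2}$, all these sums are bounded by $2\sqrt{zk}$. We work there, and put $b=L'h_m^\beta$.

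If $l$ moves to $y_1$, then $\sum H_i(y_1)<k\alpha$ over the stage. Some term is thus below $\alpha$, and (11) gives $y_1\le\theta+b/\mu'$. Symmetrically, $u$ moves only to points $y_2\ge\theta-b/\mu'$. This proves the first two inequalities.

Let $w$ be the final width. If $w<\max(6/T,12b/\mu')$, the third inequality holds, because $N^{(m)}\le T$. Otherwise consider any stage, finished or not, and let $w'\ge w$ be its width. Either $\theta-y_1\ge w'/6$ or $y_2-\theta\ge w'/6$. In the first case, (11) gives
$$A_1\le k\alpha-k\mu'w'/12+2\sqrt{zk},$$
so the stage ends as soon as $k>48^2z/(\mu'w')^2$, if not before. The second case is symmetric. Each stage therefore reads at most $Cz/w'^2$ observations. Successive widths decrease by a factor of at most $5/6$. Summing the geometric series gives $N^{(m)}\le Cz/w^2$. ∎

**Proof of Lemma 2.** Put $s=\log(1/h)\le z/\beta$ and $s_m=mz/(p-m)$. Let $m\le p-1$ be the largest index with $s_m\le s$. If $m\le p-2$, then
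$$s-s_m\le s_{m+1}-s_m\le\frac{2pz}{(p-m)^2}=\frac{2z}p\Big(1+\frac{s_m}z\Big)^2\le\frac{2z}p\Big(1+\frac1\beta\Big)^2.$$
If $m=p-1$, then $p\le1+1/\beta$, and $s-s_m\le z/\beta\le(1+1/\beta)^2z/p$. ∎

**Proof of Lemma 3.** We select one index $k^*$, set $\pi_{k^*}=1$, and set $\pi_j=R^{-1/4}$ for $j\ne k^*$. Unless stated otherwise, $\xi_{kj}=0$ for $j<k$.

We always have $\pi_j|G_{kj}|\le\sqrt{\pi_j}\,\sigma_k$. So, in row $k$, the terms with $j>k$ contribute at most $2\sigma_k/R$. If $k\ne k^*$, the diagonal term contributes at most $R^{-1/8}\sigma_k$. It remains to control the diagonal term of row $k^*$.

*Case 1: $R^{k-j-1/4}|G_{kj}|\ge|G_{kk}|$ for some $j<k$.* Take $k^*=k$, and choose $\xi_{kj}\in[-1,1]$ so that term $j$ cancels the diagonal term.

*Case 2: $R^{-1/4}|G_{kj}|\ge|G_{kk}|$ for some $j>k$.* Take $k^*=k$. Since $\sigma_k\ge R^{-1/8}|G_{kj}|$, we get $|G_{kk}|\le R^{-1/8}\sigma_k$.

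*Case 3: neither holds.* The matrix $G'_{kj}=R^{(k-j)/2}G_{kj}$ has the same diagonal and determinant as $G$, and
$$|G'_{kj}|\le R^{1/4-|k-j|/2}|G_{kk}|\qquad(j\ne k).$$
The off-diagonal entries of row $k$ thus have absolute sum at most $2R^{1/4}|G_{kk}|/(\sqrt R-1)\le|G_{kk}|/2$. Dividing each row by its diagonal entry and applying Gershgorin's theorem gives $|\det G|\ge2^{-J}\prod_k|G_{kk}|$; this is trivial if a diagonal entry vanishes. Take $k^*$ minimizing $|G_{kk}|$, so that $|G_{k^*k^*}|\le2|\det G|^{1/J}$. ∎

**Proof of Lemma 4.** For $w\in\mathbb R^{\mathcal A}$ and $y\in Q=[0,1]^J$, let $f_w(y)=\max_a(\langle y,a\rangle-w_a)$. Let $C_a$ be the set of $y\in Q$ at which $a$ attains this maximum. The convex function
$$w\mapsto\int_Qf_w(y)\,dy+\frac1W\sum_aw_a$$
is unchanged when a constant is added to all the $w_a$. It is bounded below by $W^{-1}\sum_aw_a-\min_aw_a$ minus a constant. Hence it attains its minimum. Ties have Lebesgue measure zero, so its partial derivatives are $1/W-\operatorname{vol}(C_a)$. At a minimizer, every $C_a$ therefore has volume $1/W$.

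For this $w$, set $\Psi(v)=\max_{y\in Q}(\langle y,v\rangle-f_w(y))$. This function is convex and $1$-Lipschitz for the $\ell^1$ norm. We have $\Psi(a)=w_a$, with the maximum attained at every $y\in C_a$. Thus $\Psi(a+u)\ge\Psi(a)+\langle y,u\rangle$ for all $y\in C_a$ and all $u$. Consequently
$$\Psi(a+u_j)+\Psi(a-u_j)-2\Psi(a)\ge\omega_j:=\sup_{y,y'\in C_a}\langle y-y',u_j\rangle.$$
The linear map $y\mapsto(\langle y,u_j\rangle)_j$ sends $C_a$ into a box with sides $\omega_j$. Comparing volumes gives $|\det(u_1,\dots,u_J)|/W\le\prod_j\omega_j$, which proves the lemma. ∎
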